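# (1+ε)-Optimal Generalised Regret Control under Symmetric Constraints with a Polylogarithmic Disturbance Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing syntheses for generalised dynamic regret under state and input constraints search over linear controllers. This paper gives a nonlinear controller which competes with all causal controllers. We consider finite-horizon linear systems with symmetric polytopic constraints, centred quadratic disturbance bounds, any positive definite disturbance weight, and state or measurement feedback. Suppose that the initial state is zero and that some causal controller is safe and attains a given level $\mu$ on the disturbance set enlarged by a factor $\alpha=O(\log^2N)$. Then the proposed controller is safe and attains the level $(1+\varepsilon)\mu$ on the original set. Here $N$ is polynomial in the problem size, the conditioning of the weight and $1/\varepsilon$. The controller solves polynomially many convex programs and eigenvalue problems. For a non-zero initial state the same holds if the competitor keeps a constraint margin $\varepsilon$ and $\alpha$ is multiplied by $O(\varepsilon^{-2})$. Linear controllers, in contrast, can lose an arbitrarily large factor even when $\alpha$ grows as the square root of the number of constraints.

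**Keywords:** Constrained control, Optimal control theory, Predictive control, Robust controller synthesis, Convex optimisation

## 1. INTRODUCTION

Dynamic regret measures the cost of a controller against that of an input sequence chosen with knowledge of the whole disturbance. Generalised dynamic regret bounds this difference by a multiple $\mu$ of a quadratic form in the initial state and the disturbance. Particular weights give the usual regret level and the competitive ratio.

Didier and Zeilinger (2022) minimise $\mu$ by a semi-definite program which accommodates pointwise-in-time disturbance bounds and polytopic constraints. Their program and its suboptimality analysis are formulated over linear system responses. In the classical unconstrained problem this restriction costs nothing (Sabag et al., 2021). Under constraints it can cost an unbounded factor, as Section 5 shows, while dynamic programming over all controllers is intractable in high dimension.

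The aim of this paper is to attain the level of an arbitrary safe causal controller by convex optimisation. In return, that controller is asked to withstand somewhat larger disturbances. The level is a gain, so a multiplicative loss in it cannot be removed by rescaling the disturbance. The difficulty is therefore to enforce many constraints while losing almost nothing in the level.

*Related work.* Unconstrained regret optimal and competitive controllers are derived in Goel and Hassibi (2020, 2021) and Sabag et al. (2021, 2022). Constraints are imposed on linear responses in Martin et al. (2022), Didier et al. (2022) and Didier and Zeilinger (2022), the closest earlier work. Yu and Ho (2020) improve on linear constrained regulators by blending several linear responses. Mannini and Rawlings (2026) treat stagewise disturbance bounds with state-dependent multipliers. In adjustable robust optimisation with covering constraints, affine and piecewise affine policies have approximation factors of the order of the square root of the uncertainty dimension (Bertsimas and Goyal, 2012; Thomä et al., 2022). We know of no earlier efficient method with a near-optimal constrained regret level relative to all causal controllers.

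Several of our tools are classical. The concavity test is the familiar condition of $\mathcal H_\infty$ theory (Arveson, 1975; Başar and Bernhard, 1995). The multipliers are updated as in online covering (Alon et al., 2009; Elad et al., 2016), and shifted quadratic penalties go back to Powell (1969). The random disturbances in Section 3.1 are causal versions of rounding arguments of Nesterov (1998) and Nemirovski et al. (1999).

*Contribution.* We propose a predictive controller which changes constraint weights and disturbance multipliers online, without changing the optimality conditions of its current plan. Given a level that some safe causal controller attains on a polylogarithmically larger disturbance set, it is safe and attains $1+\varepsilon$ times that level. Theorem 1 proves this for zero initial state. Theorem 2 covers any known initial state, with a constraint margin and a further factor $\varepsilon^{-2}$ in the enlargement. If only an interval containing the level is known, Theorem 3 attains a factor $6$ with one more logarithm in the enlargement. For asymmetric polytopes, the enlargement is multiplied by their asymmetry. All three results assume that the competitor exists, which the algorithm does not certify.

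## 2. PROBLEM FORMULATION

We consider the known system
$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad y_k=C_kx_k+D_k\mathbf w, \tag{1}$$
with known initial state $x_0$. The vectors $\mathbf x$ and $\mathbf u$ stack the states and inputs at times $0,\dots,T$, and $\mathbf w$ stacks $w_0,\dots,w_{T-1}$. A *causal controller* selects $u_k$ as a measurable function of $y_0,\dots,y_k$. State feedback is the case $y_k=x_k$.

Let $\delta=(x_0,\mathbf w)$ and write $\mathbf x=F\mathbf u+G\delta$. The cost is $J=\mathbf x^\top\mathcal Q\mathbf x+\mathbf u^\top\mathcal R\mathbf u$, with $\mathcal Q\succeq0$ and $\mathcal R\succ0$. Its unconstrained minimiser $\tilde{\mathbf u}(\delta)$ is linear in $\delta$, and completing the square gives
$$\operatorname{Reg}(\mathbf u,\mathbf w):=J(\mathbf u,\mathbf w)-J(\tilde{\mathbf u}(\delta),\mathbf w)=\|\zeta(\mathbf u,\mathbf w)\|^2,$$
where $\zeta=(\mathcal R+F^\top\mathcal QF)^{1/2}(\mathbf u-\tilde{\mathbf u}(\delta))$ is affine.

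For a weight $\mathcal W\succ0$ with diagonal blocks $\mathcal W_1$ and $\mathcal W_3$, corresponding to $x_0$ and $\mathbf w$, we set
$$q(\mathbf w)=\delta^\top\mathcal W\delta,\qquad \|d\|_{\mathcal W}^2=d^\top\mathcal W_3d .$$

**Assumption 1.** The disturbance lies in
$$\mathcal D=\{\mathbf w:\|\mathbf w\|_{\mathcal D}\le1\},\qquad \|\mathbf w\|_{\mathcal D}^2=\max_{1\le j\le l}\mathbf w^\top S_j\mathbf w,$$
where $S_j\succeq0$ and $S=\sum_jS_j\succ0$.

This includes an energy bound ($l=1$), pointwise bounds $w_k^\top Pw_k\le1$ ($l=T$), and symmetric polytopes given by their facets.

**Assumption 2.** The constraint sets $\mathbb X=\{x:H_xx\le\mathbf 1\}$ and $\mathbb U=\{u:H_uu\le\mathbf 1\}$ satisfy $-\mathbb X\subseteq a\mathbb X$ and $-\mathbb U\subseteq a\mathbb U$ for some $a\ge1$.

Symmetric sets have $a=1$, and bounded sets admit a finite $a$. We list all constraints over the horizon as $z_i(\mathbf u,\mathbf w)\le1$, $i=1,\dots,M$, with $z_i$ affine and $M\ge1$. If all of them hold, then $|z_i|\le a$. The linear parts of $\zeta$ and $z_i$ are denoted by $\ell_0$ and $\ell_i$.

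A causal controller is **$(\alpha,\gamma,\mu)$-admissible** if, for all $\mathbf w\in\alpha\mathcal D$,
$$\max_i z_i(\mathbf u,\mathbf w)\le1-\gamma,\qquad \operatorname{Reg}(\mathbf u,\mathbf w)\le\mu\,q(\mathbf w). \tag{2}$$
The constrained generalised regret problem asks for a $(1,0,\mu)$-admissible controller with small $\mu$.

The bounds use the following quantities.

- $\omega$ is the smallest eigenvalue of $S^{-1/2}\mathcal W_3S^{-1/2}$, and $\kappa_{\mathcal W}$ is the condition number of this matrix.
- $\bar q$ is a known upper bound for $q$ on $\mathcal D$, for example $2x_0^\top\mathcal W_1x_0+2l\omega\kappa_{\mathcal W}$. We put $\kappa=\bar q/\omega$. Averaging $q$ over two opposite boundary points of $\mathcal D$ shows that $\kappa\ge1$.
- $l_0=l$ in general. For state feedback with pointwise ellipsoidal bounds and injective $E_k$, we put $l_0=\min\{l,\kappa_{\mathcal W}\}$.

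For $0<\eta\le1/4$ and $0<r\le1$, define
$$\Gamma=2\log_2\frac{8Ml\kappa}{\eta r},\qquad L=\ln\frac{3l_0}{\eta},\qquad \alpha(\eta,r)=\frac{30a}{r}\,\Gamma^{3/2}L^{1/2}. \tag{3}$$

We measure computation by counting convex quadratically constrained quadratic programs (QCQPs) and symmetric eigenvalue problems. All have polynomial size and are taken to be solved exactly.

## 3. SAFE GENERALISED REGRET CONTROL VIA ONLINE REWEIGHTING

We first derive an inequality which follows from the existence of any admissible controller. We then construct a controller whose weights are bounded through this inequality.

### 3.1 A necessary condition for admissibility

Let $\mathcal V_t$ be the space of input sequences which vanish before time $t$, so that $\mathcal V_{T+1}=\{0\}$. Let $\mathcal N_t$ be the space of disturbance changes which, for fixed inputs, leave $y_0,\dots,y_{t-1}$ unchanged. Thus $\mathcal N_0$ is the whole space, and we set $\mathcal N_{T+2}=\{0\}$. By induction on time, the inputs $u_0,\dots,u_{t-1}$ of a causal controller depend only on $\mathbf w$ modulo $\mathcal N_t$.

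For weights $p\in\mathbb R^M_{\ge0}$, define
$$h_t(d;p)=\min_{v\in\mathcal V_t}\Big(\|\ell_0(v,d)\|^2+\sum_ip_i\ell_i(v,d)^2\Big). \tag{4}$$
This is a quadratic form in $d$, given by a Schur complement, and it is non-decreasing in $p$.

**Lemma 1.** Let $s\ge1$ and $\bar{\mathbf w}\in\mathcal D$, and let an $(\alpha,0,\mu)$-admissible controller exist with $\alpha\ge5s\sqrt{\Gamma L}$. Consider finitely many times $t_1\le t_2\le\cdots$ in $\{0,\dots,T+1\}$ and vectors $d^e\in\mathcal N_{t_e}$ such that
$$\|d^e\|_{\mathcal D}\le1\ \text{ for all }e,\qquad \sum_e(d^e)^\top S_jd^e\le\Gamma\ \text{ for all }j.$$
Then, for every $p\ge0$,
$$\sum_eh_{t_e}(d^e;p)\le(1+2\eta)\mu\sum_e\|d^e\|_{\mathcal W}^2+\frac2{s^2}\Big(\mu q(\bar{\mathbf w})+a^2\sum_ip_i\Big). \tag{5}$$

**Proof.** We will construct a centred random vector $Y$, centred pairwise orthogonal random variables $\phi_e$, and a number $\beta$ with $\beta_e:=\mathbb E\phi_e^2\ge\beta\ge1/2$, such that

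- (a) $\|Y\|_{\mathcal D}\le1+4\sqrt{\Gamma L}$;
- (b) $\mathbb E[\phi_eY]=\beta_ed^e$;
- (c) $\phi_e$ has conditional mean zero given $Y$ modulo $\mathcal N_{t_e}$;
- (d) $\mathbb E\|Y\|_{\mathcal W}^2\le(1+2\eta)\beta\sum_e\|d^e\|_{\mathcal W}^2$.

These properties imply (5) as follows. Apply the admissible controller to $\mathbf w=\bar{\mathbf w}+sY$, which lies in $\alpha\mathcal D$ by (a) and $\Gamma L\ge4$. By (2), the vector $Z=(\zeta,\sqrt{p_1}z_1,\dots,\sqrt{p_M}z_M)$ satisfies
$$\mathbb E\|Z\|^2\le\mu q(\bar{\mathbf w})+\mu s^2\,\mathbb E\|Y\|_{\mathcal W}^2+a^2\sum_ip_i.$$
By (c), $v^e=\mathbb E[\phi_e\mathbf u]/(s\beta_e)$ belongs to $\mathcal V_{t_e}$. Since $Z$ is affine in $(\mathbf u,\mathbf w)$, (b) shows that $\mathbb E[\phi_eZ]$ is $s\beta_e$ times the linear part of $Z$ evaluated at $(v^e,d^e)$. Bessel's inequality gives
$$\mathbb E\|Z\|^2\ge\sum_e\frac{\|\mathbb E[\phi_eZ]\|^2}{\beta_e}\ge s^2\beta\sum_eh_{t_e}(d^e;p).$$
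Dividing by $s^2\beta$ and using (d) proves (5).

*Construction for $l_0=l$.* Let $\xi_e$ be independent uniform signs. Let $\chi_e$ be the indicator that all partial sums $\sum_{f\le e'}\xi_fd^f$ with $e'<e$ have $\mathcal D$-norm at most $\sqrt{2\Gamma L}$. Put
$$\phi_e=\chi_e\xi_e,\qquad Y=\sum_e\phi_ed^e.$$
The $\phi_e$ are martingale differences, which gives orthogonality and (b). The walk stops after its first exit, which gives (a). Both $\chi_e$ and $Y$ modulo $\mathcal N_{t_e}$ depend only on the signs preceding $\xi_e$, which gives (c).

By Pinelis (1994, Theorem 3.5), a Hilbert space martingale started at zero, with increments bounded in norm by $b_e$, reaches norm $\rho$ with probability at most $2\exp(-\rho^2/(2\sum_eb_e^2))$. Applying this for each $S_j^{1/2}$ yields $\beta_e\ge1-2le^{-L}\ge1-\eta$. We take $\beta=1-\eta$. Then (d) follows from $\mathbb E\|Y\|_{\mathcal W}^2=\sum_e\beta_e\|d^e\|_{\mathcal W}^2$ and $(1+2\eta)(1-\eta)\ge1$.

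*Construction for $l_0=\kappa_{\mathcal W}<l$.* Here we have state feedback, and we choose coordinates in which $P=I$. The space $\mathcal N_t$ consists of the sequences vanishing before time $t-1$. Let the $\phi_e$ be independent standard Gaussians, let $\beta=1$, and put $X=\sum_e\phi_ed^e$.

The covariance of each time block $X_k$ has trace at most $\Gamma$, so Jensen's inequality gives $\mathbb E\exp(\|X_k\|^2/(4\Gamma))\le\sqrt2$. Hence the event $\Omega_k=\{\|X_k\|^2\le8\Gamma L\}$ fails with probability at most $\sqrt2e^{-2L}$. In an orthonormal eigenbasis of the covariance of $X_k$, define
$$\theta_{ki}=\frac{\mathbb E[X_{ki}^2\mathbf 1_{\Omega_k}]}{\mathbb EX_{ki}^2},\qquad Y_{ki}=\frac{X_{ki}\mathbf 1_{\Omega_k}}{\theta_{ki}},$$
with $Y_{ki}=0$ in directions of zero variance. By Cauchy–Schwarz, $1-\theta_{ki}\le3e^{-L}=\eta/\kappa_{\mathcal W}$. Thus $\theta_{ki}\ge3/4$, and (a) holds.

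Sign symmetry of the coordinates and the choice of $\theta_{ki}$ give $\mathbb E[(Y_k-X_k)X_k^\top]=0$. Since $\mathbb E[\phi_e\mid X_k]$ is linear in $X_k$, the vector $Y-X$ is orthogonal to every $\phi_e$, which proves (b). The blocks of $Y$ before time $t_e-1$ do not involve $\phi_e$, which proves (c). Finally,
$$\mathbb E(Y_{ki}-X_{ki})^2=(\theta_{ki}^{-1}-1)\,\mathbb EX_{ki}^2\le\frac{2\eta}{\kappa_{\mathcal W}}\,\mathbb EX_{ki}^2.$$
Therefore $\mathbb E\|Y\|_{\mathcal W}^2=\mathbb E\|X\|_{\mathcal W}^2+\mathbb E\|Y-X\|_{\mathcal W}^2\le(1+2\eta)\mathbb E\|X\|_{\mathcal W}^2$, which is (d). ∎

### 3.2 The reweighting controller

The controller acts around a nominal pair $(\bar{\mathbf u},\bar{\mathbf w})$ with $\bar{\mathbf w}\in\mathcal D$. After measuring $y_t$, it knows the compact convex set of possible disturbance deviations
$$\mathcal C_t=(\mathcal D-\bar{\mathbf w})\cap(\mathbf w-\bar{\mathbf w}+\mathcal N_{t+1}).$$
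These sets decrease from $\mathcal C_{-1}=\mathcal D-\bar{\mathbf w}$ to $\mathcal C_{T+1}=\{\mathbf w-\bar{\mathbf w}\}$.

Given $\mu>0$, $\eta$ and $r$, set
$$\mu_1=(1+3\eta)\mu,\qquad\sigma=r/\Gamma,\qquad\lambda^0=\eta\mu\omega,\qquad p^0=\lambda^0/M.$$
The controller maintains a *plan* $(\hat v,\hat d)$ of input and disturbance deviations, and the quadratic function
$$\Psi(v,d)=\|\ell_0(v,d)\|^2-\mu_1\|d\|_{\mathcal W}^2+\sum_ip_i\big(\ell_i(v,d)-c_i\big)^2-\Pi(d). \tag{6}$$
The function $\Pi$ has quadratic part $\sum_j\lambda_jd^\top S_jd$. Initially $(\hat v,\hat d)=0$, $c_i=0$, $p_i=p^0$, $\lambda_j=\lambda^0$ and $\Pi(d)=\lambda^0d^\top Sd$.

**Algorithm 1.** At each stage $t=0,\dots,T+1$, repeat Steps 1–3 while $\hat d\notin\mathcal C_t$.

1. *Restore concavity.* While some $d'\in\mathcal N_t$ with $\|d'\|_{\mathcal D}=1$ satisfies
$$h_t(d';p)>\mu_1\|d'\|_{\mathcal W}^2+\sum_j\lambda_j\,d'^\top S_jd', \tag{7}$$
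put $\tau_j=\lambda_j\,d'^\top S_jd'$, add $\sum_j\tau_j(d-\hat d)^\top S_j(d-\hat d)$ to $\Pi(d)$, and add $\tau_j$ to each $\lambda_j$.

2. *Move the plan.* Let $\psi(d)=\min_{v\in\hat v+\mathcal V_t}\Psi(v,d)$. Compute a maximiser $d^*$ of $\psi$ on $\mathcal C_t$ and the corresponding minimiser $v^*$. Move the plan along the segment to $(v^*,d^*)$, stopping as soon as $|\ell_i(\hat v,\hat d)-c_i|=\sigma$ for some $i$.

3. *Reweight.* For each $i$ with $|\ell_i(\hat v,\hat d)-c_i|=\sigma$, set
$$p_i\leftarrow2p_i,\qquad c_i\leftarrow\tfrac12\big(c_i+\ell_i(\hat v,\hat d)\big).$$

Then, if $t\le T$, apply $u_t=\bar u_t+\hat v_t$.

Ties are broken by a fixed rule, and stage $T+1$ serves only the analysis. The test (7) is an eigenvalue problem. Once it has no solution, $\psi$ is concave along $\mathcal N_t$, so Step 2 is a convex QCQP.

Step 3 is the central device. It leaves the gradient of $\Psi$ at the plan unchanged, but lowers the value in proportion to the added weight. Lemma 1 will show that this decrease pays for the multipliers added in Step 1.

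**Lemma 2.** Let $\Delta_p=\sum_i(p_i-p^0)$. Throughout stage $t$, the plan agrees with the inputs already applied, and

- (i) $\hat d\in\mathcal C_{t-1}$ and $|\ell_i(\hat v,\hat d)-c_i|\le\sigma$ for all $i$;
- (ii) $\nabla_v\Psi(\hat v,\hat d)$ is orthogonal to $\mathcal V_t$;
- (iii) $\nabla_d\Psi(\hat v,\hat d)^\top(d-\hat d)\le0$ for all $d\in\mathcal C_t$;
- (iv) $\Psi(\hat v,\hat d)\le-\sigma^2\Delta_p/2$.

**Proof.** Initially the value and gradient of $\Psi$ at the plan vanish. The properties pass from one stage to the next, because a stage ends with $\hat d\in\mathcal C_t$ and both $\mathcal C_t$ and $\mathcal V_t$ decrease. Applied inputs are never altered, since $\hat v$ moves along $\mathcal V_t$.

Step 1 changes neither the value nor the gradient at the plan. Step 3 doubles $p_i$ and halves $\ell_i-c_i$, so it preserves the gradient. It lowers the $i$-th penalty from $p_i\sigma^2$ to $p_i\sigma^2/2$, where $p_i$ is the old weight, and raises $\Delta_p$ by $p_i$. Hence it preserves (iv).

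Consider Step 2. The function $\Psi$ is strictly convex in $v$, so its minimiser over $\hat v+\mathcal V_t$ is affine in $d$. By (ii), this minimiser equals $\hat v$ at $\hat d$. The whole segment therefore consists of minimisers. On it, (ii) holds, $\Psi=\psi$ and $\nabla_d\Psi=\nabla\psi$. Convexity of $\mathcal C_{t-1}$ and the stopping rule give (i).

Write $d_\theta=\hat d+\theta f$, where $f=d^*-\hat d\in\mathcal N_t$. For fixed $d\in\mathcal C_t$, the function
$$\theta\mapsto\nabla\psi(d_\theta)^\top(d-d_\theta)$$
has second derivative $-2f^\top\nabla^2\psi\,f\ge0$. It is non-positive at $\theta=0$ by (iii), and at $\theta=1$ by optimality of $d^*$. It is thus non-positive on $[0,1]$, which preserves (iii). Finally, concavity and (iii) give $\psi(d_\theta)\le\psi(\hat d)+\theta\nabla\psi(\hat d)^\top f\le\psi(\hat d)$, which preserves (iv). ∎

**Proposition 1.** Under Assumptions 1 and 2, let an $(\alpha(\eta,r),0,\mu)$-admissible controller exist. For every $\mathbf w\in\mathcal D$, Algorithm 1 terminates after at most $l\Gamma$ multiplier updates and $T+2+2M\Gamma$ QCQPs. The deviations $v=\mathbf u-\bar{\mathbf u}$ and $d=\mathbf w-\bar{\mathbf w}$ satisfy
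$$\max_i|\ell_i(v,d)|\le r,\qquad\|\ell_0(v,d)\|^2\le(1+4\eta)\mu\|d\|_{\mathcal W}^2+r^2\mu q(\bar{\mathbf w}). \tag{8}$$

**Proof.** Let $\Delta_\lambda=\sum_j(\lambda_j-\lambda^0)$. We first consider any moment of the run at which
$$\lambda_j\le2^\Gamma\lambda^0\quad\text{for all }j. \tag{9}$$

*Bound on the multipliers.* Let $d^e\in\mathcal N_{t_e}$ be the directions used so far in Step 1. Update $e$ multiplies $\lambda_j$ by $1+(d^e)^\top S_jd^e$. Since $1+x\ge2^x$ on $[0,1]$, (9) implies $\sum_e(d^e)^\top S_jd^e\le\Gamma$. Lemma 1 therefore applies with $s=6a/\sigma$, for which $5s\sqrt{\Gamma L}=\alpha(\eta,r)$.

We sum (7) over the updates and use the monotonicity of $h_t$ to pass to the current weights $p$. This gives
$$\Delta_\lambda\le\sum_e\big(h_{t_e}(d^e;p)-\mu_1\|d^e\|_{\mathcal W}^2\big)\le-\eta\mu\sum_e\|d^e\|_{\mathcal W}^2+\frac{\sigma^2}{18}\big(\mu q(\bar{\mathbf w})+Mp^0+\Delta_p\big).$$
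Each direction has $\|d^e\|_{\mathcal W}^2\ge\omega$, while $Mp^0=\eta\mu\omega$. If there has been an update, the negative term absorbs the term in $Mp^0$. Otherwise $\Delta_\lambda=0$. In both cases,
$$\Delta_\lambda\le\frac{\sigma^2}{18}\big(\mu q(\bar{\mathbf w})+\Delta_p\big). \tag{10}$$

*Bound on the weights.* The current $\hat d$ and all centres added to $\Pi$ lie in $\mathcal D-\bar{\mathbf w}$, so their differences lie in $2\mathcal D$. Also $\lambda^0S\preceq\eta\mu\mathcal W_3$. Hence
$$\Pi(\hat d)\le\eta\mu\|\hat d\|_{\mathcal W}^2+4\Delta_\lambda.$$
Insert this and (10) into Lemma 2(iv), and drop the non-negative penalties in (6). Since $4/18\le1/4$, we obtain
$$\|\ell_0(\hat v,\hat d)\|^2+\frac{\sigma^2}4\Delta_p\le(1+4\eta)\mu\|\hat d\|_{\mathcal W}^2+\frac{\sigma^2}4\mu q(\bar{\mathbf w}). \tag{11}$$
The triangle inequality gives $\|\hat d\|_{\mathcal W}\le\sqrt{q(\bar{\mathbf w}+\hat d)}+\sqrt{q(\bar{\mathbf w})}\le2\sqrt{\bar q}$. Thus (11) implies $\Delta_p\le33\mu\bar q/\sigma^2$, and (10) implies $\Delta_\lambda\le2\mu\bar q$. Consequently,
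$$\frac{p_i}{p^0}\le\frac{34M\kappa}{\eta\sigma^2},\qquad\frac{\lambda_j}{\lambda^0}\le\frac{3\kappa}\eta. \tag{12}$$

*Validity throughout the run.* Condition (9) holds initially. Whenever it holds, so does (12). The next multiplier update at most doubles each $\lambda_j$, and $6\kappa/\eta\le2^\Gamma$, so (9) still holds afterwards. By induction, (9)–(12) hold at all times.

*Constraints and termination.* Let $n_i$ count the doublings of $p_i$, and put $N=2^{\Gamma/2}=8Ml\kappa/(\eta r)\ge32$. By (12),
$$2^{1+n_i/2}\le2\sqrt{34M\kappa/\eta}\;\frac\Gamma r\le3N\log_2N\le N^2=2^\Gamma.$$
Each doubling moves $c_i$ by $\sigma/2$. Lemma 2(i) therefore gives
$$|\ell_i(\hat v,\hat d)|\le\sigma(1+n_i/2)\le\sigma\Gamma=r.$$

Every multiplier update doubles at least one $\lambda_j$, so there are at most $l\Gamma$ of them. Every execution of Step 2 either ends a stage or causes a doubling in Step 3, and $\sum_in_i\le2M\Gamma$. At the end of stage $T+1$ the plan equals $(v,d)$, and (11) completes the proof of (8). ∎

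**Theorem 1.** Let Assumptions 1 and 2 hold, and let $x_0=0$, $\mu>0$ and $0<\varepsilon\le1$. Suppose that some causal controller is $(\alpha,0,\mu)$-admissible for
$$\alpha=\alpha(\varepsilon/4,1)=O\Big(a\,\log^{3/2}\frac{2Ml\kappa}\varepsilon\;\log^{1/2}\frac{2l_0}\varepsilon\Big).$$
Then Algorithm 1, run with this $\mu$, the zero nominal pair, $\eta=\varepsilon/4$ and $r=1$, is $(1,0,(1+\varepsilon)\mu)$-admissible. It solves $O\big(T+(M+l)\log(2Ml\kappa/\varepsilon)\big)$ QCQPs and eigenvalue problems in total.

**Proof.** For $x_0=0$ we have $z_i=\ell_i$, $\zeta=\ell_0$, $q(\mathbf w)=\|\mathbf w\|_{\mathcal W}^2$ and $q(0)=0$. The claim is then Proposition 1. ∎

The accuracy and the conditioning of the weight enter only through logarithms. Apart from their possible role in defining $\mathcal W$, the sizes of the system and cost matrices do not enter $\alpha$ at all. For state feedback with invertible $E_k$, pointwise ellipsoidal bounds, and fixed $a$, $\kappa_{\mathcal W}$ and $\varepsilon$, the enlargement is $O(\log^{3/2}(2MT))$.

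**Remark 1.** The proofs use only that $\zeta$ is affine, injective in $\mathbf u$, and zero when $(\mathbf u,\delta)=0$. Taking $\zeta=(\mathcal Q^{1/2}\mathbf x,\mathcal R^{1/2}\mathbf u)$ gives the same results for constrained $\mathcal H_\infty$ control.

**Remark 2.** Let $\delta^\top\mathcal O\delta$ be the optimal non-causal cost. If $\mathcal O\succ0$, the choice $\mathcal W=\mathcal O$ gives the competitive ratio $1+\mu$. The safe linear benchmark of Martin et al. (2022) has a cost matrix $\tilde{\mathcal O}\succeq\mathcal O$. Level $\mu$ relative to it is equivalent to level $1$ in (2) with the weight $\mathcal W'=\tilde{\mathcal O}-\mathcal O+\mu\mathcal W$. It is therefore covered by choosing an accuracy $\varepsilon'$ with $\varepsilon'\mathcal W'\preceq\varepsilon\mu\mathcal W$.

## 4. NON-ZERO INITIAL STATES AND UNKNOWN PERFORMANCE LEVELS

### 4.1 Known non-zero initial state

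If $x_0\ne0$, the nominal trajectory may itself incur regret because of active constraints. This regret interacts with the deviation in (8). We control the interaction by choosing an approximately stationary nominal disturbance, using the standard iteration for differences of convex functions (Pham Dinh and Le Thi, 1997).

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $x_0\ne0$, $\mu>0$ and $0<\varepsilon\le1$. Suppose that some causal controller is $(\alpha,\varepsilon,\mu)$-admissible for
$$\alpha=\alpha(\varepsilon/12,\varepsilon^2/5)=O\Big(\frac a{\varepsilon^2}\log^{3/2}\frac{2Ml\kappa}\varepsilon\;\log^{1/2}\frac{2l_0}\varepsilon\Big).$$
Given $\mu$, one can compute with $O(\varepsilon^{-2})$ QCQPs a nominal pair for which Algorithm 1, with $\eta=\varepsilon/12$ and $r=\varepsilon^2/5$, is $(1,0,(1+\varepsilon)\mu)$-admissible.

**Proof.** Put $\mu_2=(1+\varepsilon/2)\mu$ and $q_0=\min_{\mathcal D}q>0$. For $\mathbf w\in\mathcal D$, let
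$$\varphi(\mathbf w)=\min_{\mathbf u}\{\operatorname{Reg}(\mathbf u,\mathbf w):z_i(\mathbf u,\mathbf w)\le1-\varepsilon/2\text{ for all }i\}.$$
The competitor's input is feasible, so $0\le\varphi\le\mu q$ on $\mathcal D$.

For $\bar{\mathbf w}\in\mathcal D$, let $\bar{\mathbf u}$ be the minimiser and $\nu\ge0$ a vector of Lagrange multipliers. Define
$$\mathcal L=\operatorname{Reg}+\sum_i\nu_i(z_i-1+\varepsilon/2),\qquad b=\nabla_{\mathbf w}\mathcal L(\bar{\mathbf u},\bar{\mathbf w}).$$
Stationarity and complementary slackness give $\mathcal L(\bar{\mathbf u}+v,\bar{\mathbf w}+d)=\varphi(\bar{\mathbf w})+b^\top d+\|\ell_0(v,d)\|^2$. It follows that $\varphi(\bar{\mathbf w}+d)\ge\varphi(\bar{\mathbf w})+b^\top d$, and that
$$\operatorname{Reg}(\bar{\mathbf u}+v,\bar{\mathbf w}+d)=\varphi(\bar{\mathbf w})+b^\top d+\|\ell_0(v,d)\|^2-\sum_i\nu_i\ell_i(v,d). \tag{13}$$
Evaluating $\mathcal L(\cdot,\bar{\mathbf w})\ge0$ at the competitor's input yields
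$$\|\nu\|_1\le2\mu q(\bar{\mathbf w})/\varepsilon. \tag{14}$$

*Choice of the nominal pair.* Start from the minimiser of $q$ on $\mathcal D$. At the current $\bar{\mathbf w}$, solve
$$\max_{\mathbf w'\in\mathcal D}\ b^\top(\mathbf w'-\bar{\mathbf w})-\mu_2\big(q(\mathbf w')-q(\bar{\mathbf w})\big). \tag{15}$$
Stop if the value is at most $\eta^2\mu q_0$. Otherwise replace $\bar{\mathbf w}$ by the maximiser and repeat. Each replacement increases $\varphi-\mu_2q$ by more than $\eta^2\mu q_0$. This function is initially at least $-2\mu q_0$ and is never positive, so there are at most $2/\eta^2$ replacements.

*Performance.* Let $\mathbf w=\bar{\mathbf w}+d\in\mathcal D$. Testing (15) at $\bar{\mathbf w}+\eta d$ and dividing by $\eta$ gives
$$b^\top d\le\mu_2\big(q(\mathbf w)-q(\bar{\mathbf w})\big)-(1-\eta)\mu_2\|d\|_{\mathcal W}^2+\eta\mu q_0.$$
Substituting this, (8) and (14) into (13), we obtain
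$$\begin{aligned}\operatorname{Reg}(\mathbf u,\mathbf w)\le{}&\mu_2q(\mathbf w)+\eta\mu q_0+\big[(1+4\eta)\mu-(1-\eta)\mu_2\big]\|d\|_{\mathcal W}^2\\&+\big[r^2+2r/\varepsilon-\varepsilon/2\big]\mu q(\bar{\mathbf w}).\end{aligned}$$
The first bracket is non-positive because $\mu_2=(1+6\eta)\mu$ and $\eta\le1/12$. The second is at most $\varepsilon(1/25+2/5-1/2)<0$. Since $q_0\le q(\mathbf w)$, the regret is at most $(1+\varepsilon)\mu q(\mathbf w)$. Finally, (8) gives $z_i\le1-\varepsilon/2+r\le1$. ∎

### 4.2 Unknown performance level

As in suboptimal $\mathcal H_\infty$ design, the level $\mu$ has so far been an input. A doubling argument removes this requirement within a single episode, at the price of a constant factor.

**Theorem 3.** Let Assumptions 1 and 2 hold. Let $\mu_->0$, an integer $K\ge1$ and $0<\gamma\le1$ be given, and put $\eta=1/100$ and $r=\gamma/(30K)$. There is a causal controller with the following property. If some causal controller is $(\alpha(\eta,r),\gamma,\mu)$-admissible for an unknown $\mu\in[\mu_-,2^{K-1}\mu_-]$, then it is $(1,0,6\mu)$-admissible. It uses $O(T)$ QCQPs and at most $T+K$ simulations of Algorithm 1.

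**Proof.** For $t=-1,\dots,T$, let $\mathbf w^{(t)}$ minimise $q$ over the disturbances in $\mathcal D$ consistent with $y_0,\dots,y_t$. Let $\mathbf u^{(-1)}$ minimise $\operatorname{Reg}(\cdot,\mathbf w^{(-1)})$ subject to $z_i\le1-\gamma$. This minimum is at most $\mu q(\mathbf w^{(-1)})$. Start with index $k=0$ and the nominal pair $(\mathbf u^{(-1)},\mathbf w^{(-1)})$.

At time $t$, simulate Algorithm 1 over the whole horizon on the disturbance $\mathbf w^{(t)}$, using level $2^k\mu_-$ and the current nominal pair.

- If it terminates within the bounds of Proposition 1 and satisfies (8), call its input sequence $\mathbf u^{(t)}$ and apply $u^{(t)}_t$.
- Otherwise increase $k$ by one, take $(\mathbf u^{(t-1)},\mathbf w^{(t-1)})$ as the nominal pair, and simulate again.

The sequences $\mathbf u^{(t)}$ and $\mathbf u^{(t-1)}$ agree before time $t$. For two simulations with the same index, this follows from causality. For the first simulation with a given index, it holds because Algorithm 1 keeps the zero plan while the measurements agree with the nominal ones.

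By Proposition 1, the index never exceeds the first $k^*$ with $2^{k^*}\mu_-\ge\mu$. If it ends at $k^*$, the actual pair $(\mathbf u,\mathbf w)$ satisfies (8) relative to the last nominal pair. If it ends below $k^*$, then $(\mathbf u,\mathbf w)$ is the output of Algorithm 1 with level $2^{k^*}\mu_-$ around $(\mathbf u^{(T)},\mathbf w^{(T)})$, and (8) holds relative to that pair.

In both cases, $(\mathbf u,\mathbf w)$ differs from the initial pair by at most $K$ increments $(v^k,d^k)$. They satisfy (8) with distinct levels $2^k\mu_-$, $k\le k^*$. Hence $z_i\le1-\gamma+Kr\le1$.

Each nominal disturbance minimises $q$ on a convex set containing all later ones and $\mathbf w$. Its weight is thus at most $q(\mathbf w)$, and
$$q(\mathbf w^{(-1)})+\sum_k\|d^k\|_{\mathcal W}^2\le q(\mathbf w).$$
The levels sum to at most $4\mu$, and their square roots sum to at most $5\sqrt\mu$. The triangle and Cauchy–Schwarz inequalities now give
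$$\|\zeta(\mathbf u,\mathbf w)\|\le\Big(\sqrt{1+4(1+4\eta)}+5r\Big)\sqrt{\mu q(\mathbf w)}\le\sqrt{6\mu q(\mathbf w)}.\qquad∎$$

## 5. ANALYTICAL EXAMPLE

We show that no synthesis over affine controllers can provide the guarantee of Theorem 1. The example lies within the setting of Didier and Zeilinger (2022).

By Kashin (1977), there is an absolute constant $K_0\ge1$ such that, for every $n$, some $B\in\mathbb R^{n\times2n}$ satisfies $BB^\top=I$ and $\|B^\top y\|_1\ge\sqrt n\|y\|_2/K_0$ for all $y$. Comparing support functions shows that every $w\in\mathbb R^n$ has a representation
$$Bu=-w,\qquad\|u\|_\infty\le K_0\|w\|_2/\sqrt n. \tag{16}$$
See also Lyubarskii and Vershynin (2010).

For $\varrho>0$, consider state feedback with $T=2$ and
$$x_0=0,\qquad x_1=w_0,\qquad x_2=x_1+Bu_1+\sqrt\varrho\,w_1,\qquad J=\|x_2\|^2+\varrho\|\mathbf u\|^2.$$
The weight is $\mathcal W=I$, the disturbance bounds are $\|w_k\|_2\le1$, and the constraints are $\|u_k\|_\infty\le1/2$. Thus $M=12n$ and $a=1$, and we may take $l=\kappa=2$.

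**Proposition 2.** This system has a $\big(\sqrt n/(2K_0),\,0,\,2K_0^2\varrho\big)$-admissible controller. Every $(1,0,\mu)$-admissible affine controller has $\mu\ge1/12-\varrho$.

**Proof.** Take $u_0=u_2=0$ and choose $u_1$ as the minimum-norm solution of (16) with $w=w_0$. This controller is safe for $\|w_0\|\le\sqrt n/(2K_0)$, and
$$\operatorname{Reg}\le J\le2K_0^2\varrho\|w_0\|^2+\varrho\|w_1\|^2\le2K_0^2\varrho\|\mathbf w\|^2.$$

An affine controller with a finite level applies no input at $\mathbf w=0$, so $u_1=\Theta w_0$ for some matrix $\Theta$. Safety bounds the norm of each row of $\Theta$ by $1/2$. Hence $\|\Theta\|_F\le\sqrt{n/2}$ and $\|I+B\Theta\|_F\ge(1-2^{-1/2})\sqrt n$. Some unit vector $w_0$, together with $w_1=0$, therefore causes a cost of at least $(1-2^{-1/2})^2>1/12$. The input $u_1=-B^\top w_0$ shows that the non-causal cost is at most $\varrho$. ∎

Theorem 1 with $\varepsilon=1$ requires only $\alpha=O(\log^{3/2}n)$ here, independently of $\varrho$. For any sufficiently large fixed $n$, Algorithm 1 is therefore safe with level at most $4K_0^2\varrho$. As $\varrho\to0$, it improves on every safe affine controller by an unbounded factor, with the same disturbance set and the same constraints.

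## 6. CONCLUSION

Under symmetric polytopic constraints, online reweighting attains the generalised regret level of any safe causal controller up to a factor $1+\varepsilon$, provided that the level is given and that controller withstands polylogarithmically larger disturbances. A non-zero initial state requires in addition a constraint margin and a factor $\varepsilon^{-2}$ in the enlargement. No comparable guarantee holds for linear system responses.

The constants in (3) are large and have not been optimised. We have not determined the smallest enlargement that an efficient controller needs, nor whether the factor $1+\varepsilon$ can be attained without knowing the level.
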